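# A sharp mesh independence principle for proximal point iterations in a Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how many proximal subproblems are needed to bring the residual of a discretized monotone inclusion below $\varepsilon$. The original problem is assumed to have a solution which a given hierarchy of $n$-dimensional subspaces approximates at the rate $n^{-s}$. Methods are deterministic, the regularization parameter and the relative error tolerance are fixed, and only subproblems are counted. Without discretization error, the optimal worst-case count is of order $N_0=\varepsilon^{-1/(1+s)}$. If the discrete resolvent has consistency error $\eta$, at most a small multiple of $\varepsilon$, the exact order is
$$N_0+\frac{M}{(\log\log(16+M/N_0))^s},\qquad M=\eta/\varepsilon^2 .$$
In this range, discrete problems can therefore be solved as fast as continuous ones if and only if $\eta=O(\varepsilon^{(1+2s)/(1+s)})$. We also find the exact order for errors of variational type. The optimal method projects a moving anchor onto a set cut out by halfspaces. Under mesh refinement with known error bounds, it can be made to converge strongly, at the price of an arbitrarily slowly growing factor.

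**Key words.** proximal point algorithm – Hilbert spaces – mesh independence – oracle complexity – strong convergence

## 1. Introduction

Let $T$ be a maximal monotone operator on a real, separable, infinite-dimensional Hilbert space $\mathcal H$, and let $S$ be the solution set of
$$0\in T(x).\tag{1}$$
The proximal point method [16, 24] treats (1) through subproblems
$$0\in T(y)+\mu(y-x).\tag{2}$$
When $S\neq\emptyset$ it converges weakly, but not always strongly [8]. Solodov and Svaiter [27] obtained strong convergence by projecting a fixed anchor, the starting point, onto halfspaces generated by inexact solutions of (2).

Their motivation was mesh independence: the behaviour of a method in $\mathcal H$ should predict its behaviour on discretized problems and guide the refinement of the mesh. Principles of this kind hold for Newton-type methods at regular solutions [2, 9], although iteration counts can grow with the mesh for obstacle-type problems [22]. For a general monotone operator, strong convergence carries no rate. It tells us neither how many subproblems a discrete problem requires, nor how accurate the discretization must be for this number to be that of the continuous problem. We answer both questions, in the worst-case sense, for the standard approximation classes.

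We keep $\mu$ fixed, and equal to $1$ after scaling $T$. Let $\{\varphi_j\}$ be an orthonormal basis, $V_0=\{0\}$ and $V_n=\operatorname{span}\{\varphi_1,\dots,\varphi_n\}$. For $s,A>0$, our only assumption on (1) is that it has a solution in
$$K_s=\{z\in\mathcal H\mid \operatorname{dist}(z,V_n)\le A(n+1)^{-s}\ \text{ for all } n\ge0\}.$$
This is the form which Sobolev regularity takes on a hierarchy of quasi-uniform meshes.

A method has access to a discretization $T_h$, which is again maximal monotone, and must find $v\in T_h(y)$ with $\|v\|\le\varepsilon$. We write $J_T=(I+T)^{-1}$ and measure the discretization error in two ways.

* $T_h$ has *consistency error* $\eta$ if $\|z-J_{T_h}(z)\|\le\eta$ for some $z\in K_s$. This holds whenever $\|J_{T_h}-J_T\|\le\eta$ on $K_s$.
* $T_h$ has *variational error* $\gamma$ if, for some $z\in K_s$, $\langle v,y-z\rangle\ge-\gamma$ whenever $v\in T_h(y)$.

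Put
$$N_0=1+(A/\varepsilon)^{1/(1+s)},\qquad M=A\eta/\varepsilon^2 .$$
We count the subproblems solved by the best deterministic method, allowing the fixed relative error of [26, 27] and ignoring all other work. If the consistency error is at most a small multiple of $\varepsilon$, the worst-case count has the exact order
$$N_0+\frac{M}{(\log\log(16+M/N_0))^s}.\tag{3}$$
For variational error $\gamma$, its exact order is
$$N_0+\gamma/\varepsilon^2.\tag{4}$$
The constants depend only on $s$ and the relative error tolerance. In particular, they do not depend on the number of unknowns.

Formula (3) shows that matching the discretization error to the tolerance is not enough. When $\eta$ is a fixed small multiple of $\varepsilon$, the count is of order $\varepsilon^{-1}(\log\log\varepsilon^{-1})^{-s}$, and almost all the benefit of regularity is lost. For $s=1/2$, the continuous problem needs about $\varepsilon^{-2/3}$ subproblems, and the discrete one matches this precisely when $\eta=O(\varepsilon^{4/3})$. Formula (4) is more favourable for Galerkin discretizations of cocoercive operators, because $\gamma$ is then quadratic in the approximation error.

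If only the norm of a solution is bounded, the optimal count is of order $1/\varepsilon$ [11, 13, 23]; see [28] for inexact versions under summability conditions. In finite dimensions, cutting-plane methods give counts logarithmic in $1/\varepsilon$ which grow with the dimension [10, 20, 25]. For convex minimization, the transition between these regimes is studied in [21]. It is also known that a feasible set much smaller than a ball can improve the polynomial rate [4, 14, 17], and that oracle errors limit acceleration [7]. These are the closest precedents we know. What is new here is the exact joint dependence on regularity and discretization error for monotone inclusions.

Our method uses several known ideas: cuts at a positive level [12], certificates formed by averaging cuts [19], enlargements of monotone operators [5, 6], and weighted centroids for following nested convex sets [3]. Its last stage is in the spirit of recursive regularization [1]. The lower bound uses a resisting oracle [20]. Its main point is that a consistency error allows many independent hard problems to be hidden in a single monotone operator.

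Section 2 defines the model and studies averages of inexact proximal steps. Section 3 states the algorithm. Section 4 proves (3), (4) and strong convergence, and Section 5 discusses the limits of the results.

We write $P_X$ for the projection onto a closed convex set $X$, and $B(c,r)$ for a closed ball. The letter $C$ denotes positive constants which depend only on $s$ and on the tolerance $\sigma$ below. We use two known facts.

**Lemma 1.**

(a) [18] *A map $F:\mathcal H\to\mathcal H$ equals $I-J_T$ for some maximal monotone $T$ if and only if $\langle F(x)-F(x'),x-x'\rangle\ge\|F(x)-F(x')\|^2$ for all $x,x'$.*

(b) [15, Lemma 5.12] *Under a log-concave probability density on $\mathbb R^d$, every closed halfspace containing the mean has probability at least $1/e$.*

## 2. Inexact proximal steps and their averages

From here to the end of Section 4.2, $T$ is the operator to which the method has access, that is, the discrete one. Fix $\sigma\in[0,1)$ and put $\theta=1-\sigma$.

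**Definition 1.** A *call* at $x$ returns an *answer* $(y,v)$ such that
$$v\in T(y),\qquad \|v+y-x\|\le\sigma\max\{\|v\|,\|y-x\|\}.$$

By [27, Proposition 1], every answer satisfies
$$q:=\langle v,x-y\rangle\ge\theta\max\{\|v\|^2,\|x-y\|^2\}.\tag{5}$$
Following [5], we write $p\in T^\gamma(c)$ if $\langle v-p,y-c\rangle\ge-\gamma$ whenever $v\in T(y)$. By maximality, $T^0=T$.

**Definition 2.** The class $\mathcal T(K,\gamma,\eta)$ consists of the maximal monotone operators $T$ such that $p\in T^\gamma(z-p)$ for some $z\in K$ and some $p$ with $\|p\|\le\eta$. The number $N(\varepsilon,\gamma,\eta)$ is the least $N$ for which some deterministic method obtains an answer with $\|v\|\le\varepsilon$ within $N$ calls, for every $T\in\mathcal T(K_s,\gamma,\eta)$ and all admissible answers.

The cases $\gamma=0$ and $\eta=0$ are the two kinds of error described in Section 1. In the first case, Lemma 1 shows that $J_T+p$ is the resolvent of a maximal monotone operator with the zero $z$. So every member of $\mathcal T(K_s,0,\eta)$ approximates, uniformly to within $\eta$, a problem with an exact solution in $K_s$.

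For an example of the second case, let $F$ be $1/L$-cocoercive with a zero $x^*\in K_s$. Put $T=P_{V_n}FP_{V_n}$, $z=P_{V_n}(x^*)\in K_s$ and $d=\|x^*-z\|$. With $y'=P_{V_n}(y)$,
$$\langle T(y),y-z\rangle=\langle F(y'),y'-z\rangle\ge\|F(y')\|^2/L-d\|F(y')\|\ge-Ld^2/4 .$$
Thus we can take $\gamma=Ld^2/4$.

**Lemma 2.** *If $p\in T^\gamma(z-p)$ and $\|p\|\le\eta$, then every answer at $x$ satisfies*
$$\langle v,y-z\rangle+q/4\ge-\gamma-\eta\|x-z\|-4\eta^2/\theta .$$

*Proof.* Expanding $\langle v-p,y-z+p\rangle\ge-\gamma$ gives
$$\langle v,y-z\rangle\ge-\gamma-\eta\|x-z\|-\eta(\|v\|+\|x-y\|).$$
By (5), $\eta(\|v\|+\|x-y\|)\le2\eta\sqrt{q/\theta}\le q/4+4\eta^2/\theta$. $\square$

Given finitely many answers $(y^i,v^i)$ at points $x^i$ and convex weights $\lambda_i$, we denote weighted averages by bars.

**Lemma 3.** *Suppose that the points $x^i$ lie in a convex set $X$, and that for some $p\in\mathcal H$ and $\beta\ge0$,*
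$$\sum_i\lambda_i\left[\langle v^i-p,y^i-z\rangle+q_i/2\right]\le\beta\qquad\forall z\in X.\tag{6}$$
*Put $u=\bar v-p$. Then:*

(a) *$\bar v\in T^{\beta+\|u\|^2/(2\theta)}(\bar y)$;*

(b) *$\|\bar y-\bar x\|\le2\|u\|/\theta+\sqrt{2\beta/\theta}$;*

(c) *if $p\in T^\gamma(c)$ and $B(c,r)\subseteq X$, then $r\|u\|\le\beta+\gamma$.*

*Proof.* By monotonicity,
$$\Gamma:=\sum_i\lambda_i\langle v^i-p,y^i-\bar y\rangle=\tfrac12\sum_{i,j}\lambda_i\lambda_j\langle v^i-v^j,y^i-y^j\rangle\ge0 .$$
If $v\in T(y)$, then
$$0\le\sum_i\lambda_i\langle v-v^i,y-y^i\rangle=\langle v-\bar v,y-\bar y\rangle+\Gamma .$$
Hence $\bar v\in T^\Gamma(\bar y)$, which is the transportation formula of [6].

Put $t=\|\bar y-\bar x\|$. By (5) and convexity, $\bar q\ge\theta t^2$. Taking $z=\bar x$ in (6), we get
$$0\le\Gamma\le\beta+\|u\|t-\theta t^2/2,$$
which gives (a) and (b). For (c), with $u\ne0$, take $z=c-ru/\|u\|$ in (6). $\square$

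An element of the enlargement can be turned into an answer with a comparable residual.

**Proposition 1.** *Suppose we are given $\Gamma,\Delta>0$ and $p\in T^\Gamma(c)$ with $\|p\|\le\Delta$. Then at most $1+512\,\Gamma/(\theta\Delta^2)$ calls produce an answer with*
$$\|v\|\le23\Delta/\theta,\qquad\|y-c\|\le6\Gamma/\Delta+23\Delta/\theta .$$

*Proof.* Put $c_0=c$, $p_0=p$ and $\gamma_j=8^{-j}\Gamma$. We maintain the relations
$$p_j\in T^{\gamma_j}(c_j),\qquad \|p_j\|\le(3-2^{1-j})\Delta .$$
While $\gamma_j>256\Delta^2/\theta$, set
$$r_j=2^{j+1}\gamma_j/\Delta,\qquad n_j=\lceil32r_j^2/(\theta\gamma_j)\rceil,\qquad X=B(c_j,r_j),$$
and make $n_j$ calls along the iteration
$$x^1=c_j,\qquad x^{i+1}=P_X\big(x^i-\tfrac\theta4(v^i-p_j)\big).$$
Then take $c_{j+1}=\bar y$ and $p_{j+1}=\bar v$, with equal weights.

Expanding $\|x^{i+1}-z\|^2$ and summing, we have for $z\in X$
$$\sum_i\langle v^i-p_j,x^i-z\rangle\le\frac{2r_j^2}{\theta}+\frac\theta8\sum_i\|v^i-p_j\|^2 .$$
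By (5),
$$\tfrac\theta8\|v^i-p_j\|^2\le\tfrac14q_i+\tfrac14\|p_j\|^2,\qquad\langle v^i-p_j,x^i-y^i\rangle\ge\tfrac34q_i-\|p_j\|^2/\theta .$$
Therefore (6) holds with $p=p_j$ and $\beta=\gamma_j/16+45\Delta^2/(4\theta)\le\gamma_j$.

Lemma 3(c) gives $\|p_{j+1}-p_j\|\le2^{-j}\Delta$. Since $\beta+\Delta^2/(2\theta)\le\gamma_j/8$, part (a) gives $p_{j+1}\in T^{\gamma_{j+1}}(c_{j+1})$. Part (b) gives
$$\|c_{j+1}-c_j\|\le r_j+2\Delta/\theta+\sqrt{2\gamma_j/\theta}\le2r_j .$$
Moreover, $\sum_j2r_j\le6\Gamma/\Delta$ and $n_j\le256\cdot2^{-j}\Gamma/(\theta\Delta^2)$.

Once $\gamma_j\le256\Delta^2/\theta$, make a last call at $c_j$. Its answer satisfies
$$-\gamma_j\le\langle v-p_j,y-c_j\rangle\le-q/2+\|p_j\|^2/(2\theta).$$
Thus $q\le521\Delta^2/\theta$, and (5) bounds both $\|v\|$ and $\|y-c_j\|$ by $23\Delta/\theta$. $\square$

## 3. The algorithm

We first describe how the anchor moves. Let $\rho>0$, and let $\mathbf W$ be a self-adjoint operator on a Hilbert space such that $0<\mathbf W\le I$ and $I-\mathbf W$ has finite rank. Suppose that closed convex sets $D_1\supseteq D_2\supseteq\cdots$ are revealed one at a time.

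Put $b^1=0$. If $D_{i+1}$ is nonempty and does not contain $b^i$, let $g^i$ be the unit vector in the direction of $b^i-P_{D_{i+1}}(b^i)$, and set
$$\psi_i(\xi)=\max\{0,\,1-\langle g^i,b^i-\xi\rangle/\rho\}.$$
The next anchor $b^{i+1}$ is the mean of the probability density proportional to
$$\exp\Big(-\frac{\|\mathbf W\xi\|^2}{2\rho^2}-\sum_{j\le i}\psi_j(\xi)\Big)\tag{7}$$
on a finite-dimensional subspace containing $g^1,\dots,g^i$ and the range of $I-\mathbf W$. Enlarging the subspace only adds independent centred Gaussian coordinates, so the mean does not depend on this choice.

Regularity enters through the operators $W_n$ defined by
$$W_n\varphi_j=e^{-\sqrt{n/j}}\,\varphi_j\quad(j\le n),\qquad W_n\varphi_j=\varphi_j\quad(j>n).$$

By Lemma 2, a consistency error does little harm at points close to $z$. The algorithm therefore divides its search region into cells and works in one cell at a time. A displacement common to all cells preserves the progress made in abandoned ones. For $\mathbf z=(w,z_1,\dots,z_\nu)\in\mathcal H^{\nu+1}$, write $L_l\mathbf z=w+z_l$.

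**Algorithm 1.** Put $\delta=\theta^2\varepsilon/230$. Choose integers $1\le n\le m\le k$, a closed convex set $K$ on which $\|W_nz\|\le n\delta$, and nonempty closed convex cells $Y_1,\dots,Y_\nu$ with union $K$. Define
$$r=m\delta,\quad\rho=\sqrt m\,\delta,\quad\beta=9\rho^2/\theta,\quad\alpha=m/k,\quad X_l=(1-\alpha)Y_l+\alpha K,$$
$$D_1=B(0,r)\times X_1\times\dots\times X_\nu,\qquad\mathbf W=I\oplus W_n\oplus\dots\oplus W_n .$$
Start with $Z_j=Y_j$ for all $j$, $b^1=0$ and $i=l=1$.

1. Call at $x^i=L_lP_{D_i}(b^i)$, and put $a_i(z)=\langle v^i,y^i-z\rangle+q_i/4$.
2. If $a_i<-\rho^2$ everywhere on $Z_l$, discard the answer and increase $l$ by one. In that case, stop with failure if $l>\nu$, and return to Step 1 otherwise.
3. Put $l_i=l$, replace $Z_l$ by $\{z\in Z_l\mid a_i(z)\ge-\rho^2\}$, and set
$$D_{i+1}=\{\mathbf z\in D_i\mid a_i(L_l\mathbf z)+q_i/4\ge\beta\}.$$
If $D_{i+1}\ne\emptyset$, compute $b^{i+1}$ by (7), increase $i$ by one and return to Step 1.
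4. Find convex weights $\lambda_1,\dots,\lambda_i$ such that
$$\sum_j\lambda_j\left[a_j(L_{l_j}\mathbf z)+q_j/4\right]\le\beta\qquad\forall\mathbf z\in D_1.\tag{8}$$
Apply Proposition 1 with $p=\bar v$, $c=\bar y$, $\Delta=10\delta/\theta$ and $\Gamma=10k\delta^2/\theta+\Delta^2/(2\theta)$. Return the resulting answer. $\square$

The sets $X_l$ are convex and weakly compact, and $Y_l\subseteq X_l\subseteq K$. The weights in Step 4 exist by separation in $\mathbb R^i$. Indeed, $D_{i+1}=\emptyset$ says that the image of $D_1$ under the $i$ affine functions in (8) misses $[\beta,\infty)^i$. Proposition 3 below shows that the other steps are well defined.

## 4. Convergence analysis

We begin with properties which do not depend on the location of a solution.

**Proposition 2.** *For the anchor rule (7), suppose that $\mathbf z\in D_{j+1}$ and that $\operatorname{dist}(b^i,D_{i+1})\ge3\rho$ for all $i\le j$. Then*
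$$j\le4\log\det\mathbf W^{-1}+2\|\mathbf W\mathbf z\|^2/\rho^2 .$$

*Proof.* Work in a finite-dimensional subspace containing $\mathbf z$, $g^1,\dots,g^j$ and the range of $I-\mathbf W$. Let $\pi$ be the Gaussian law $\mathcal N(0,\rho^2\mathbf W^{-2})$, and put $I_i=\int e^{-\psi_1-\dots-\psi_i}\,d\pi$, with $I_0=1$.

We have $\psi_i\ge1$ on a closed halfspace containing $b^i$. By Lemma 1(b),
$$I_i\le\big(1-e^{-1}(1-e^{-1})\big)I_{i-1},$$
so that $\log I_j\le-0.26j$.

Now let $\pi'=\mathcal N(\mathbf z,\rho^2I)$. Since $\mathbf z\in D_{i+1}$, we have $\langle g^i,b^i-\mathbf z\rangle\ge3\rho$. Hence, for a standard normal variable $\zeta$,
$$\int\psi_i\,d\pi'\le\mathbb E\max\{0,\zeta-2\}<0.01 .$$
The relative entropy of $\pi'$ with respect to $\pi$ is
$$H=\tfrac12\operatorname{tr}(\mathbf W^2-I)+\log\det\mathbf W^{-1}+\|\mathbf W\mathbf z\|^2/(2\rho^2),$$
and its first term is nonpositive. Jensen's inequality gives $\log I_j\ge-H-0.01j$. Thus $j\le4H$. $\square$

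**Proposition 3.** *Algorithm 1 has the following properties.*

(a) *Steps 1–3 make at most $2m+12\nu n$ calls.*

(b) *If Step 4 is reached, it makes at most $Ck$ calls and returns an answer with $\|v\|\le\varepsilon$ and $\operatorname{dist}(y,K)\le Ck\varepsilon$.*

(c) *Step 4 is reached if $T\in\mathcal T(K,\gamma,\eta)$, $\eta\le\theta\delta/4$ and*
$$\gamma+\eta\Big(\max_l\operatorname{diam}Y_l+\frac mk\operatorname{diam}K\Big)\le\frac{m\delta^2}{2}.\tag{9}$$

*Proof.* (a) If $\mathbf z\in D_{i+1}$, then (5) gives
$$\langle v^i,x^i-L_{l_i}\mathbf z\rangle\ge\beta+q_i/2\ge\sqrt{2\theta\beta}\,\|v^i\| .$$
The first inequality also shows that $v^i\ne0$. Since $\|L_{l_i}\|=\sqrt2$ and $\mathbf z\in D_i$,
$$\|b^i-\mathbf z\|\ge\|P_{D_i}(b^i)-\mathbf z\|\ge\sqrt{\theta\beta}=3\rho .$$
So the anchors are well defined and Proposition 2 applies. We have
$$\log\det W_n^{-1}=\sum_{j\le n}\sqrt{n/j}\le2n,$$
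and $\|\mathbf W\mathbf z\|^2/\rho^2\le m+\nu n$ on $D_1$. Hence at most $1+2m+10\nu n$ answers are kept. At most $\nu$ are discarded.

(b) The final sets $Z_l$ are nonempty. Choose $z_l\in Z_l$, so that $a_j(z_{l_j})\ge-\rho^2$ for every $j$. Substituting $(w,z_1,\dots,z_\nu)$ in (8) and maximizing over $\|w\|\le r$, we get $r\|\bar v\|\le\beta+\rho^2$. Thus $\|\bar v\|\le\Delta$.

Next, let $z\in K$ and $\|w\|\le r$. Substitute in (8) the point with components $\alpha w$ and $(1-\alpha)z_l+\alpha z$. As the $a_j$ are affine and $\alpha\le1$,
$$\sum_j\lambda_j\left[a_j(z+w)+q_j/4\right]\le(\beta+\rho^2)/\alpha\le10k\delta^2/\theta .$$
This is (6) with $p=0$ and $X=K+B(0,r)$, a set which contains every $x^j$. By Lemma 3(a), $\bar v\in T^\Gamma(\bar y)$. Proposition 1 now gives the number of calls and the bound $\|v\|\le230\delta/\theta^2=\varepsilon$. Its estimate of $\|y-\bar y\|$, together with Lemma 3(b) and $\bar x\in X$, bounds $\operatorname{dist}(y,K)$.

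(c) Let $z$ be the point in Definition 2, say $z\in Y_l$. Every call made in cell $l$ satisfies
$$\|x^i-z\|\le r+\operatorname{diam}X_l\le r+\operatorname{diam}Y_l+\alpha\operatorname{diam}K .$$
Both $\eta r$ and $4\eta^2/\theta$ are at most $m\delta^2/4$. By Lemma 2 and (9), $a_i(z)\ge-\rho^2$. So $z$ stays in $Z_l$, and this cell is never abandoned. $\square$

### 4.1. Upper bounds

**Lemma 4.** *On $K_s$ we have $\|W_nz\|\le CAn^{-s}$. For every real $\nu\ge1$, the set $K_s$ is covered by at most $\nu$ balls of radius $CA(\log2\nu)^{-s}$.*

*Proof.* Consider the coordinates $j$ with $n2^{-i-1}<j\le n2^{-i}$, where $i\ge0$. There the weights are at most $\exp(-2^{i/2})$, and the corresponding component of $z$ has norm at most $A(n2^{-i-1})^{-s}$. Summing over $i$ and adding $\operatorname{dist}(z,V_n)$ gives the first claim.

Consequently $P_{V_d}(K_s)$ lies in the ellipsoid $\{\xi\in V_d\mid\|W_d\xi\|\le t\}$, where $t=CAd^{-s}\ge Ad^{-s}$. This ellipsoid contains the ball of radius $t$. By comparison of volumes, it is covered by $3^d\det W_d^{-1}\le23^d$ such balls. So $23^d$ balls of radius $2t$ cover $K_s$. Take $d=\lfloor\log_{23}\nu\rfloor$, or use the single ball $B(0,A)$ if $\nu<23$. $\square$

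**Theorem 1.** *Let $s,A,\varepsilon>0$ and $\sigma\in[0,1)$.*

(a) *For every $\gamma\ge0$, $N(\varepsilon,\gamma,0)\le C(N_0+\gamma/\varepsilon^2)$. This bound is attained by a method which does not use $s$, $A$ or $\gamma$.*

(b) *For $0\le\eta\le\theta^3\varepsilon/1000$,*
$$N(\varepsilon,0,\eta)\le C\Big(N_0+\frac{M}{(\log\log(16+M/N_0))^s}\Big).$$

*Proof.* (a) Run Algorithm 1 for $n=1,2,4,\dots$, with $m=k=n$ and the single cell $K=\{z\mid\|W_nz\|\le n\delta\}$, until it returns an answer. By Lemma 4 and Proposition 3, this happens at the latest when $CAn^{-s}\le n\delta$ and $2\gamma\le n\delta^2$. The costs of the runs are bounded by a geometric series.

(b) By Lemma 4 we can fix $n\le CN_0$ such that $\|W_nz\|\le n\delta$ on $K_s$. Let $C_1$ be a sufficiently large constant. For any closed convex $K\subseteq K_s$, condition (9) holds with one cell and
$$m=k=\lceil C_1(N_0+M)\rceil.\tag{10}$$
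This proves the claim when $\tau:=M/N_0\le16$.

Let $\tau>16$ and $\Lambda=\log\tau$. Lemma 4 covers $K_s$ by at most $\Lambda^{s/2}$ balls of radius $CA(\log\Lambda)^{-s}$. We call their nonempty intersections with $K_s$ regions. It also covers $K_s$ by at most $\sqrt\tau$ balls of radius $CA\Lambda^{-s}$, and these divide each region into cells. Take
$$m=\lceil C_1(N_0+M\Lambda^{-s})\rceil,\qquad k=\lceil C_1(N_0+M(\log\Lambda)^{-s})\rceil .$$
Then $n\le m\le k$, and (9) holds in every region.

Run Algorithm 1 on the regions in turn, and stop when an answer is returned. This happens at the latest in a region containing the point $z$ of Definition 2. Since $\sqrt\tau N_0=M/\sqrt\tau$, Steps 1–3 make altogether at most
$$\Lambda^{s/2}(2m+12\sqrt\tau\,n)\le CM\big(\Lambda^{-s/2}+\Lambda^{s/2}\tau^{-1/2}\big)\le CM(\log\Lambda)^{-s}$$
calls. Step 4 is executed once and makes at most $Ck$ calls. $\square$

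### 4.2. Lower bounds

We first show how to turn a list of affine functions into a resolvent, in such a way that extending the list need not change earlier answers.

Let $a_1,\dots,a_k$ be continuous affine functions on $\mathcal H$ with gradients $g_1,\dots,g_k$. Define the matrix $Q$ by
$$Q_{ij}=\|g_j\|^2\quad(i\ge j),\qquad Q_{ij}=2\langle g_i,g_j\rangle-\|g_i\|^2\quad(i<j).$$
A vector $\lambda$ of convex weights is an *equilibrium at $x$* if it is supported on the indices which maximize $a_i(x)-(Q\lambda)_i$. Equilibria exist, since they are the solutions of a continuous variational inequality on a simplex.

**Lemma 5.** *The vector $F(x)=\sum_i\lambda_ig_i$ is the same for all equilibria at $x$, and $F=I-J_T$ for a maximal monotone $T$. Moreover:*

(a) *if $a_i(x)\le a_t(x)$ for all $i>t$, then the shorter list $a_1,\dots,a_t$ gives the same value $F(x)$;*

(b) *if $a_i(z)+\|g_i-g_k\|^2\le a_k(z)$ for all $i$, then $F(z)=g_k$.*

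*Proof.* Let $\lambda,\lambda'$ be equilibria at $x,x'$, and let $v,v'$ be the corresponding vectors. Adding the two optimality conditions gives
$$\sum_i(\lambda_i-\lambda_i')\big(a_i(x)-a_i(x')\big)\ge(\lambda-\lambda')^{\top}Q(\lambda-\lambda').$$
The symmetric part of $Q$ is the Gram matrix of the gradients. The inequality therefore reads $\langle v-v',x-x'\rangle\ge\|v-v'\|^2$. This gives uniqueness, and Lemma 1(a) applies.

If $\lambda$ is supported on $\{1,\dots,t\}$, then $(Q\lambda)_i=(Q\lambda)_t$ for $i>t$. So in case (a) an equilibrium of the shorter list, extended by zeros, is an equilibrium of the whole list. The hypothesis of (b) says exactly that the $k$-th vertex of the simplex is an equilibrium at $z$. $\square$

In the next construction each centre conceals $n$ signs. The centres form groups, and distinct groups are so far apart that no answer involves two of them.

**Proposition 4.** *Let $1\le n\le m\le k$ be integers, $0\le\eta\le\varepsilon$, $R>0$, $\kappa=\eta/R$ and $\rho=2\sqrt m\,\varepsilon$. Let $U$ and $E$ be orthogonal finite-dimensional subspaces with $\dim E=n$. Let $\mathcal C\subset U\cap B(0,R)$ be a finite set with $|\mathcal C|n\ge k$, divided into groups of at most $m/n$ points. Suppose that for distinct $c,c'\in\mathcal C$,*
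$$\kappa\|c-c'\|^2\ge\begin{cases}1000\,m\varepsilon^2&\text{if they are in the same group,}\\1000\,k\varepsilon^2&\text{otherwise.}\end{cases}\tag{11}$$
*Then for every deterministic method there are a maximal monotone $T$ and a point $z=c^*+z'$, with $c^*\in\mathcal C$, $z'\in E$ and $\|z'\|=2\rho\sqrt n$, such that:*

(a) *$\|z-J_T(z)\|\le\eta$;*

(b) *the exact answers to the first $k-1$ calls have $\|v\|>\varepsilon$;*

(c) *if $\eta=0$ and $\mathcal C=\{0\}$, then $0\in T^{2\rho^2}(0)$.*

*Proof.* Put $\varrho=2\sqrt k\,\varepsilon$, so that $2\eta\le\rho\le\varrho$. Let $f_1,\dots,f_n$ be an orthonormal basis of $E$, and define
$$\phi_c(x)=\kappa\langle c,x\rangle-\tfrac\kappa2\|c\|^2=\tfrac\kappa2\big(\|x\|^2-\|x-c\|^2\big).$$

*The answers.* Suppose the method calls at $x^t$, where $t<k$. Choose a unit vector $e_t$ orthogonal to $U$, $E$, $e_1,\dots,e_{t-1}$ and $x^1,\dots,x^t$. We consider two types of candidate functions, with $f$ ranging over $\{\pm f_1,\dots,\pm f_n\}$.

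The *local* candidates are
$$\phi_c(x)+2\rho^2-\rho\langle f,x\rangle+\rho\langle e_t,x\rangle .$$
Here $c\in\mathcal C$ must occur in fewer than $n$ of the local functions already selected, and the pair $(c,-f)$ must occur in none of them.

The *global* candidates are
$$\phi_c(x)-4\varrho^2+\rho\langle f+e,x\rangle+\varrho\langle e_t,x\rangle,$$
where $c\in U\cap B(0,R)$ and $e\in\{0,e_1,\dots,e_{t-1}\}$.

Select as $a_t$ a candidate with the largest value at $x^t$. Let $v^t$ be the vector which Lemma 5 assigns to $x^t$ for the list $a_1,\dots,a_t$, and answer $(x^t-v^t,v^t)$.

*The operator.* After $k-1$ calls, some $c^*\in\mathcal C$ occurs in fewer than $n$ local functions. Complete the list with $a_k=\phi_{c^*}+2\rho^2$, and let $F$ and $T$ be given by Lemma 5.

We claim that $a_i(x^t)\le a_t(x^t)$ whenever $t<i\le k$. The set of permitted local pairs only shrinks, and $e_j\perp x^t$ for $j\ge t$. So for $i<k$, the number $a_i(x^t)$ is the value of a candidate available at time $t$. For $i=k$, choose $j$ such that neither $(c^*,f_j)$ nor $(c^*,-f_j)$ was ever selected in a local function. Both pairs were available at time $t$, and the mean of their values is $a_k(x^t)$. This proves the claim. By Lemma 5(a), all the answers are exact answers for $T$.

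*The approximate zero.* Let $\hat f_j\in\{f_j,-f_j\}$ be the vector selected together with $c^*$ in a local function, and put $\hat f_j=f_j$ if there is none. Define $z=c^*+2\rho\sum_j\hat f_j$. Then $e_t\perp z$ for all $t$, and $\phi_c(z)=\phi_{c^*}(z)-\frac\kappa2\|c-c^*\|^2$ for $c\in U$. There are three cases.

* If $a_t$ is local with centre $c^*$, then $a_k(z)-a_t(z)=2\rho^2=\|g_t-g_k\|^2$.
* If $a_t$ is local with centre $c\ne c^*$, then by (11), $a_k(z)-a_t(z)\ge\frac\kappa2\|c-c^*\|^2-2\rho^2\ge3\rho^2\ge\|g_t-g_k\|^2$.
* If $a_t$ is global, then $a_k(z)-a_t(z)\ge4\varrho^2\ge\|g_t-g_k\|^2$.

By Lemma 5(b), $F(z)=\kappa c^*$, which proves (a).

In case (c), $z$ is a zero of $T$ and $\langle g_t,z\rangle\ge-2\rho^2$ for all $t$. Every $v\in T(y)$ is a convex combination of the $g_t$. By monotonicity, $\langle v,y\rangle\ge\langle v,z\rangle\ge-2\rho^2$.

*The residuals.* Let $\lambda$ be an equilibrium defining $v^t$. All gradients have norm at most $2\varrho$, so $|Q_{ij}|\le12\varrho^2$. Therefore
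$$\lambda_i>0\quad\Longrightarrow\quad a_i(x^t)\ge a_t(x^t)-24\varrho^2.\tag{12}$$
Let $u$ be the projection of $x^t$ onto $U\cap B(0,R)$. For $c\in\mathcal C$ we have $\phi_c(x^t)\le\phi_u(x^t)-\frac\kappa2\|c-u\|^2$.

Suppose that $a_i$, with $i\le t$, is local with the pair $(c,f)$. Compare it with the global candidate determined by $u$, $-f$ and $e=e_i$, taking $e=0$ if $i=t$. This gives
$$a_i(x^t)\le a_t(x^t)+6\varrho^2-\tfrac\kappa2\|c-u\|^2 .$$
If $\lambda_i>0$, then (12) yields $\kappa\|c-u\|^2\le60\varrho^2$. Any two such centres satisfy $\kappa\|c-c'\|^2\le960\,k\varepsilon^2$, so by (11) they lie in the same group. Hence the support of $\lambda$ contains at most $m$ local functions and at most $k$ global ones.

Put $\rho_i=\rho$ for local functions and $\rho_i=\varrho$ for global ones. Every gradient has a nonnegative component along every $e_i$, so $\langle v^t,e_i\rangle\ge\lambda_i\rho_i$. By the Cauchy–Schwarz inequality,
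$$1=\sum_i\lambda_i\le\|v^t\|\Big(\frac m{\rho^2}+\frac k{\varrho^2}\Big)^{1/2}=\frac{\|v^t\|}{\sqrt2\,\varepsilon}.$$
This proves (b). $\square$

The operator just constructed is finite-dimensional. The vectors $e_t$ can be chosen in any prescribed subspace $V\supseteq U+E$ of dimension $\dim(U+E)+2k$, and then $F=P_VFP_V$.

**Theorem 2.** *Let $s,A,\varepsilon>0$. The following bounds hold even when all subproblems are solved exactly.*

(a) *For every $\gamma\ge0$, $N(\varepsilon,\gamma,0)\ge C^{-1}(N_0+\gamma/\varepsilon^2)$.*

(b) *For $0\le\eta\le\varepsilon$,*
$$N(\varepsilon,0,\eta)\ge C^{-1}\Big(N_0+\frac{M}{(\log\log(16+M/N_0))^s}\Big).$$

*Proof.* By the definition of $K_s$,
$$V_d\cap B(0,Ad^{-s})\subseteq K_s\qquad\text{for all }d\ge1.\tag{13}$$

(a) Apply Proposition 4 with $\eta=0$, $U=\mathcal C=\{0\}$, $E=V_k$ and $n=m=k$. The resulting operator has a zero in $V_k$ of norm $4k\varepsilon$, and $0\in T^{8k\varepsilon^2}(0)$. So $N(\varepsilon,\gamma,0)\ge k$ whenever $4k\varepsilon\le Ak^{-s}$ or $8k\varepsilon^2\le\gamma$. As at least one call is always needed, (a) follows.

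(b) By (a) with $\gamma=0$, we may assume that $\tau=M/N_0$ exceeds a large constant depending on $s$. Since $M\le A/\varepsilon\le N_0^{1+s}$, we have $\tau\le N_0^s$. In particular $N_0$ is large, and $A/\varepsilon\ge(N_0/2)^{1+s}$. Put
$$d_2=\lceil3\log_2\tau\rceil,\qquad d_1=\lceil2+2s\log_2(1+d_2)\rceil,\qquad d=d_1+d_2,$$
$$R_1=\tfrac13Ad_1^{-s},\qquad R_2=\tfrac13Ad^{-s},\qquad R=2R_1,\qquad\kappa=\eta/R,$$
$$k=\Big\lfloor\frac{\kappa R_1^2}{4000\,\varepsilon^2}\Big\rfloor,\qquad m=\Big\lfloor\frac{\kappa R_2^2}{4000\,\varepsilon^2}\Big\rfloor,\qquad n=\lceil N_0/\tau^2\rceil .$$
For large $\tau$,
$$k\ge C^{-1}M(\log\log\tau)^{-s},\qquad M\ge k\ge m\ge C^{-1}M(\log\tau)^{-2s}\ge N_0\ge n .$$
Also, $m/n\le\tau^3\le2^{d_2}$.

By comparison of volumes, a $j$-dimensional ball of radius $r$ contains $2^j$ points at mutual distances at least $r/2$. Choose $2^{d_1}$ such points in $V_{d_1}\cap B(0,R_1)$. Choose $\lfloor m/n\rfloor$ such points in $V_d\cap V_{d_1}^\perp\cap B(0,R_2)$. Let $\mathcal C$ consist of the sums of one point of each kind, grouped by the first summand.

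Then (11) holds. Since $R_1/R_2\le(1+d_2)^s$,
$$|\mathcal C|n\ge2^{d_1}m/2\ge2(1+d_2)^{2s}m\ge(R_1/R_2)^2(m+1)\ge k .$$
So Proposition 4 applies with $U=V_d$ and $E=V_{d+n}\cap V_d^\perp$.

It remains to show that its point $z$ belongs to $K_s$. We claim that
$$\|z'\|=4\varepsilon\sqrt{mn}\le\tfrac13A(d+n)^{-s}.\tag{14}$$
For this it suffices that $\sqrt{Mn}\,(d+n)^s\le(N_0/2)^{1+s}/12$. If $n=1$, the left side is at most $CN_0^{(1+s)/2}(\log N_0)^s$. If $n\ge2$, then $n\le2N_0/\tau^2$ and $d+n\le N_0$, so the left side is at most $\sqrt{2/\tau}\,N_0^{1+s}$. In both cases (14) holds for large $\tau$.

By (13) and (14), $z$ is a sum of three points of $\frac13K_s$, so $z\in K_s$ by convexity. Therefore $T\in\mathcal T(K_s,0,\eta)$, and $N(\varepsilon,0,\eta)\ge k$. $\square$

Theorems 1 and 2 together give (3) and (4), and with them the mesh independence principle.

**Corollary 1.** *Fix $s$, $A$ and $\sigma$. Let $\varepsilon\to0$, with $0\le\eta(\varepsilon)\le\theta^3\varepsilon/1000$ and $\gamma(\varepsilon)\ge0$. Then*
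$$N(\varepsilon,0,\eta)=O\big(N(\varepsilon,0,0)\big)\iff\eta=O\big(\varepsilon^{(1+2s)/(1+s)}\big),$$
$$N(\varepsilon,\gamma,0)=O\big(N(\varepsilon,0,0)\big)\iff\gamma=O\big(\varepsilon^{(1+2s)/(1+s)}\big).$$

*Proof.* The number $N(\varepsilon,0,0)$ is of order $N_0$, and $\varepsilon^2N_0$ is of order $\varepsilon^{(1+2s)/(1+s)}$. It remains to note that $\tau/(\log\log(16+\tau))^s$ is bounded if and only if $\tau$ is bounded. $\square$

### 4.3. Strong convergence under refinement

Let $T$ again be the operator in (1). The set $K_s$ is compact and resolvents are nonexpansive, so pointwise convergence of resolvents is uniform on $K_s$. The next theorem assumes that a bound for this convergence is known.

**Theorem 3.** *Suppose that $S\cap K_s\ne\emptyset$, and let $x^*$ be its element of least norm. Let $T_j$ be maximal monotone operators with $\|J_{T_j}-J_T\|\le\eta_j$ on $K_s$, where the numbers $\eta_j\to0$ are known. Choose positive integers $\omega_j\to\infty$ and positive tolerances $\varepsilon_j\to0$ such that $\eta_j\le\theta^3\varepsilon_j/1000$ and $\eta_j/\varepsilon_j\to0$.*

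*Then at most*
$$C\omega_j\big(1+(A/\varepsilon_j)^{1/(1+s)}+A\eta_j/\varepsilon_j^2\big)$$
*calls to $T_j$ produce an answer $(y^j,v^j)$ with $\|v^j\|\le\varepsilon_j$, in such a way that $\{y^j\}$ converges strongly to $x^*$.*

*Proof.* For $t\in[0,A]$, run Algorithm 1 on $T_j$ with the single cell $K=K_s\cap B(0,t)$ and the parameters (10). By Proposition 3(c), the run succeeds whenever $t\ge\|x^*\|$.

Start with $t=A$ and perform $\omega_j$ bisection steps, lowering the upper endpoint after a success and raising the lower endpoint after a failure. The lower endpoint never exceeds $\|x^*\|$. We thus obtain a successful run with $t_j\le\|x^*\|+2^{-\omega_j}A$. By Proposition 3(b), its answer satisfies
$$\operatorname{dist}\big(y^j,K_s\cap B(0,t_j)\big)\le C\big(\varepsilon_j+A^{1/(1+s)}\varepsilon_j^{s/(1+s)}+A\eta_j/\varepsilon_j\big)\to0 .$$
Hence $\{y^j\}$ is relatively compact, and each of its cluster points $\bar y$ lies in $K_s$ and has norm at most $\|x^*\|$.

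Since $y^j=J_{T_j}(y^j+v^j)$,
$$\|y^j-J_T(\bar y)\|\le\|y^j-\bar y\|+\varepsilon_j+\eta_j .$$
Passing to the limit along a subsequence converging to $\bar y$ gives $\bar y\in S$. The element of least norm of the closed convex set $S\cap K_s$ is unique, so $\bar y=x^*$. $\square$

## 5. Concluding remarks

We have found the optimal order of the number of proximal subproblems for discretized monotone inclusions with a solution in $K_s$. We have also found the exact order of discretization error at which this number becomes that of the continuous problem. For a merely consistent scheme, the error must be a higher power of the tolerance. For a Galerkin discretization of a cocoercive operator, an approximation error of the size of the tolerance is enough.

These are worst-case results for deterministic methods, and special operators, such as subdifferentials, may allow fewer calls. The constants have not been optimized. Unlike the projection step of [27], the auxiliary work in Algorithm 1 is not negligible: it involves convex programs and the means of the densities (7). We do not know whether a method with inexpensive closed-form updates can attain (3).
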